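# A Short Convergence Proof for Generalized Krasnoselskii-Mann-type Iterations in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a nonexpansive mapping on a real Hilbert space that has a fixed point. Kanzow and Shehu proved that the iteration $x_{n+1}=\alpha_nx_n+\beta_nTx_n+r_n$, with nonnegative weights and $\alpha_n+\beta_n\le 1$, converges weakly to a fixed point if $\sum\alpha_n\beta_n=\infty$ and both $\|r_n\|$ and $1-\alpha_n-\beta_n$ are summable. We give a shorter, self-contained proof. It rests on one observation: the distance to a fixed point, increased by the sum of all future errors, obeys the descent inequality of the exact iteration without any error term. The same observation yields their strong convergence theorem for the iteration with an additional term $\delta_nu$. There we keep $\sum\delta_n=\infty$ and the summability assumptions, and relax their conditions $\delta_n\to0$ and $\liminf\alpha_n\beta_n>0$ to $\delta_n/(\alpha_n\beta_n)\to0$.

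## 1 Introduction

Let $H$ be a real Hilbert space. A mapping $T:H\to H$ is called nonexpansive if

$$\|Tx-Ty\|\le\|x-y\|\quad\forall x,y\in H.$$

We write $F(T):=\{x\in H\mid Tx=x\}$ and assume throughout that this set is nonempty. The classical way to approximate one of its elements goes back to Krasnoselskii [11] and Mann [14] and reads

$$x_{n+1}:=(1-\lambda_n)x_n+\lambda_nTx_n,\qquad\lambda_n\in[0,1].\tag{1}$$

If $\sum\lambda_n(1-\lambda_n)=\infty$, the iterates converge weakly to a fixed point, see Groetsch [7] and Reich [17]. Combettes [4] showed that summable errors do not affect this conclusion. Kanzow and Shehu [10] then studied the scheme

$$x_{n+1}:=\alpha_nx_n+\beta_nTx_n+r_n,\tag{2}$$

in which $r_n$ is a residual vector and the weights may add up to less than one. Their main result, restated as Theorem 3.1 below, gives weak convergence if $\sum\alpha_n\beta_n=\infty$ and both $\|r_n\|$ and $1-\alpha_n-\beta_n$ are summable. They also proved a strong convergence theorem for

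$$x_{n+1}:=\delta_nu+\alpha_nx_n+\beta_nTx_n+r_n,\tag{3}$$

where $u$ is a fixed anchor in the sense of Halpern [8]. Quantitative results for (2) and (3) can be found in [6] and [5], respectively.

The analysis of the exact method (1) is built on the inequality

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\lambda_n(1-\lambda_n)\|x_n-Tx_n\|^2\quad\forall p\in F(T).\tag{4}$$

Errors destroy (4), and the shortest proofs known to us repair the damage in one of two ways. The first, used in [10] and in the textbook treatment [1, Prop. 5.34] of Combettes' result, estimates the distance to $p$ twice. One estimate gives boundedness. A second one, for the squared distance, uses this bound to control the cross terms. A lemma on perturbed recursions, such as [1, Lem. 5.31], supplies the convergence. The second way proves the exact theorem first, restarts the exact method from every inexact iterate, and interchanges two limits, see Lemaire [12] and Ouyang [16].

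We show that no repair is needed. If $\|x_n-p\|$ is replaced by

$$V_n:=\|x_n-p\|+\sum_{k=n}^\infty\|r_k-(1-\alpha_k-\beta_k)p\|,$$

then (4) holds for (2) in its error-free form, with $\alpha_n\beta_n$ in place of $\lambda_n(1-\lambda_n)$. The mere monotonicity of such a quantity is well known, see Bravo, Cominetti, and Pavez-Signé [2, proof of Thm. 2.4]. What we have not found in the literature is that its square retains the full descent term. This fact replaces the whole perturbation analysis of the distance by one inequality. The remaining steps are classical, and we prove them as well.

Section 2 contains two elementary lemmas. Section 3 proves the weak convergence of (2), and Section 4 applies the same idea to (3). Section 5 offers some final remarks.

**Notation:** We write $y_k\rightharpoonup q$ for weak convergence. A weak cluster point of a sequence is the weak limit of a subsequence. The projection onto a nonempty, closed, and convex set $C$ is denoted by $P_C$.

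## 2 Preliminaries

The only result quoted in the proof of Theorem 3.1 is that every bounded sequence in $H$ has a weak cluster point. Applied to subsequences, this also shows that a bounded sequence with only one weak cluster point converges weakly.

Our first lemma says that the usual identity for convex combinations survives, as an inequality, when a constant is added to the norm.

**Lemma 2.1.** *Let $v_1,\dots,v_m\in H$, let $\omega_1,\dots,\omega_m\ge0$ have sum one, and let $t\ge0$. Then*

$$\Big(\Big\|\sum_i\omega_iv_i\Big\|+t\Big)^2\le\sum_i\omega_i\big(\|v_i\|+t\big)^2-\sum_{i<j}\omega_i\omega_j\|v_i-v_j\|^2 .$$

*Proof.* For $t=0$ the two sides are equal, as one sees by expanding the inner products. A positive $t$ adds $2t\|\sum_i\omega_iv_i\|+t^2$ on the left and $2t\sum_i\omega_i\|v_i\|+t^2$ on the right, so the triangle inequality gives the claim. □

The second lemma is standard. Part (a) is the identity behind Opial's property [15], and part (b) is the Hilbert space case of Browder's demiclosedness principle [3].

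**Lemma 2.2.** *Let $\{y_k\}\subseteq H$ be bounded with $y_k\rightharpoonup q$.*

*(a) For every $v\in H$, we have $\|y_k-v\|^2-\|y_k-q\|^2\to\|q-v\|^2$.*

*(b) If $T:H\to H$ is nonexpansive and $\|y_k-Ty_k\|\to0$, then $Tq=q$.*

*Proof.* The difference in (a) equals $\|q-v\|^2+2\langle y_k-q,q-v\rangle$, which proves (a). For (b), take $v=Tq$. Since $\|y_k-Tq\|\le\|y_k-Ty_k\|+\|y_k-q\|$ and $\{y_k\}$ is bounded, the limit $\|q-Tq\|^2$ in (a) is nonpositive. □

## 3 Weak Convergence

The following is [10, Thm. 3.1]. It is stated there for mappings from $H$ into a closed convex set $K\subseteq H$. This set plays no role, so we omit it.

**Theorem 3.1.** *Let $H$ be a real Hilbert space and $T:H\to H$ be nonexpansive with $F(T)\neq\emptyset$. Let $r_n\in H$ and $\alpha_n,\beta_n\ge0$ with $\alpha_n+\beta_n\le1$ satisfy*

*(a) $\sum_{n=1}^\infty\alpha_n\beta_n=\infty$;*

*(b) $\sum_{n=1}^\infty\|r_n\|<\infty$;*

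*(c) $\sum_{n=1}^\infty(1-\alpha_n-\beta_n)<\infty$.*

*Then, for every $x_1\in H$, the iterates (2) converge weakly to an element of $F(T)$.*

*Proof.* Put $\gamma_n:=1-\alpha_n-\beta_n$ and $d_n:=\|x_n-Tx_n\|$.

*Step 1: The descent inequality.* Given $p\in F(T)$, define

$$t_n:=\sum_{k=n}^\infty\|r_k-\gamma_kp\|,\qquad V_n:=\|x_n-p\|+t_n.\tag{5}$$

By (b) and (c), $t_n$ is finite and tends to zero. From $x_{n+1}-p=\alpha_n(x_n-p)+\beta_n(Tx_n-p)+(r_n-\gamma_np)$ we get

$$V_{n+1}\le\|\alpha_n(x_n-p)+\beta_n(Tx_n-p)\|+t_n.$$

Apply Lemma 2.1 with $t=t_n$ to the vectors $x_n-p$, $Tx_n-p$, $0$ and the weights $\alpha_n,\beta_n,\gamma_n$. None of these vectors is longer than $x_n-p$, so

$$V_{n+1}^2\le V_n^2-\alpha_n\beta_nd_n^2.\tag{6}$$

Hence $\lim_n\|x_n-p\|=\lim_nV_n$ exists, $\{x_n\}$ is bounded, and $\sum_n\alpha_n\beta_nd_n^2\le V_1^2$.

*Step 2: $d_n\to0$.* The vectors $e_n:=r_n-\gamma_nx_n$ have summable norms, and $x_{n+1}=(1-\beta_n)x_n+\beta_nTx_n+e_n$. By nonexpansiveness,

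$$d_{n+1}\le\|x_{n+1}-Tx_n\|+\|x_n-x_{n+1}\|\le(1-\beta_n)d_n+\beta_nd_n+2\|e_n\|=d_n+2\|e_n\|.$$

Thus $d_n+2\sum_{k\ge n}\|e_k\|$ is nonincreasing, so $\{d_n\}$ converges. The limit is zero by (a) and Step 1.

*Step 3: Weak convergence.* Let $q$ and $q'$ be weak cluster points of $\{x_n\}$. Both are fixed points by Lemma 2.2 (b), so $\|x_n-q'\|^2-\|x_n-q\|^2$ converges by Step 1. By Lemma 2.2 (a), its limit is $\|q-q'\|^2$ along one subsequence and $-\|q-q'\|^2$ along another. Hence $q=q'$, and $x_n\rightharpoonup q\in F(T)$. □

The next remark locates the saving over earlier proofs.

**Remark 3.2.** (a) Inequality (6) does the work of Steps 1 and 2 in [10]. It needs no prior bound on the iterates and contains neither an error term nor an auxiliary constant. Our Step 2 is the classical estimate that forms Step 3 in [10], and our Step 3 is Opial's argument [15].

(b) Once $\{x_n\}$ is known to be bounded, (2) is an inexact version of (1) with summable errors $e_n$, and one could finish by quoting a theorem on such iterations, cf. [4, 16]. This only moves the work into the quoted theorem. Written out, that route consists of a boundedness proof, one of the two perturbation arguments from Section 1, and counterparts of Steps 2 and 3. The proof above has (6) in place of the first two of these parts. ◊

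Step 1 uses only that $\|Tx-p\|\le\|x-p\|$ for fixed points $p$, and Step 3 uses nonexpansiveness only through Lemma 2.2 (b). These two properties alone do not imply the theorem, so Step 2 cannot simply be dropped.

**Example 3.3.** Let $b_0,b_1,\dots$ be an orthonormal basis of $\ell^2$. For $k\ge1$, put $c_k:=1+1/k$ and

$$x_{3k-2}:=c_kb_k,\qquad x_{3k-1}:=c_{k+1}b_k,\qquad x_{3k}:=c_{k+1}b_0 .$$

Define $Tx_{3k-2}:=(2c_{k+1}-c_k)b_k$, $Tx_n:=x_{n+1}$ for the other indices $n$, and $Tx:=0$ at all other points. Then $F(T)=\{0\}$ and $\|Tx\|\le\|x\|$. The quantity $\|x-Tx\|$ is positive at $x_{3k-2}$, exceeds one at $x_{3k-1}$ and $x_{3k}$, and equals $\|x\|$ elsewhere. Hence $\|y_j-Ty_j\|\to0$ implies $y_j\rightharpoonup0$, so the conclusion of Lemma 2.2 (b) holds, although $T$ is not nonexpansive.

The sequence $\{x_n\}$ satisfies (1) with $\lambda_{3k-2}=1/2$ and $\lambda_n=1$ otherwise, so conditions (a)–(c) hold. Nevertheless, $x_{3k-2}\rightharpoonup0$ and $x_{3k}\to b_0$. ◊

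## 4 Strong Convergence

We now turn to the scheme (3). The set $F(T)$ is the intersection, over all $x\in H$, of the sets $\{p\mid\|Tx-p\|\le\|x-p\|\}$; for the reverse inclusion take $x=p$. Each of these sets is a closed half-space or all of $H$. Thus $F(T)$ is closed and convex, and $P_{F(T)}$ is well defined.

The next result contains [10, Thm. 4.1], where (b) is replaced by the stronger requirement that $\delta_n\to0$ and $\liminf_n\alpha_n\beta_n>0$.

**Theorem 4.1.** *Let $H$ be a real Hilbert space, $T:H\to H$ be nonexpansive with $F(T)\ne\emptyset$, and $u\in H$. Let $r_n\in H$ and $\alpha_n,\beta_n,\delta_n\ge0$ with $\alpha_n+\beta_n+\delta_n\le1$ satisfy*

*(a) $\sum_{n=1}^\infty\delta_n=\infty$;*

*(b) $\alpha_n\beta_n>0$ for all large $n$, and $\delta_n/(\alpha_n\beta_n)\to0$;*

*(c) $\sum_{n=1}^\infty(1-\alpha_n-\beta_n-\delta_n)<\infty$;*

*(d) $\sum_{n=1}^\infty\|r_n\|<\infty$.*

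*Then, for every $x_1\in H$, the iterates (3) converge strongly to $P_{F(T)}u$.*

*Proof.* Put $p:=P_{F(T)}u$, $\rho:=\|u-p\|$, $\gamma_n:=1-\alpha_n-\beta_n-\delta_n$, and $d_n:=\|x_n-Tx_n\|$. Define $t_n$ and $V_n$ by (5). Conditions (b)–(d) give $t_n\to0$ and $\alpha_n+\beta_n\to1$. As before,

$$V_{n+1}\le\|\delta_n(u-p)+\alpha_n(x_n-p)+\beta_n(Tx_n-p)\|+t_n.$$

Apply Lemma 2.1 with $t=t_n$ to the vectors $u-p$, $x_n-p$, $Tx_n-p$, $0$ and the weights $\delta_n,\alpha_n,\beta_n,\gamma_n$. This yields

$$V_{n+1}^2\le(1-\delta_n)V_n^2+\delta_n\sigma_n-\alpha_n\beta_nd_n^2,\tag{7}$$

where

$$\sigma_n:=(\rho+t_n)^2-\alpha_n\|u-x_n\|^2-\beta_n\|u-Tx_n\|^2 .$$

Fix $\varepsilon>0$. We claim that

$$\delta_n\sigma_n-\alpha_n\beta_nd_n^2\le\delta_n\varepsilon\quad\text{for all large }n.\tag{8}$$

Suppose that this inequality fails on an infinite index set $N$. For $n\in N$ we then have $\delta_n>0$, $\sigma_n>\varepsilon$, and $\alpha_n\beta_nd_n^2<\delta_n(\rho+t_1)^2$. By (b), $d_n\to0$ along $N$. Moreover, $\sigma_n>\varepsilon$ implies

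$$(\alpha_n+\beta_n)\min\{\|u-x_n\|,\|u-Tx_n\|\}^2<(\rho+t_n)^2-\varepsilon .$$

The two norms differ by at most $d_n$, so $\limsup_{n\in N}\|u-x_n\|^2\le\rho^2-\varepsilon$. In particular, $\{x_n\}_{n\in N}$ is bounded and has a weak cluster point $q$. Lemma 2.2 (b) gives $q\in F(T)$, and Lemma 2.2 (a) with $v=u$ gives $\|u-q\|^2\le\rho^2-\varepsilon$. This contradicts the choice of $p$ and proves (8).

By (7) and (8), there is an index $m$ such that $V_{n+1}^2-\varepsilon\le(1-\delta_n)(V_n^2-\varepsilon)$ for all $n\ge m$. Therefore

$$V_{n+1}^2\le\varepsilon+V_m^2\prod_{k=m}^n(1-\delta_k)\quad\forall n\ge m,$$

and the product tends to zero by (a). Since $\varepsilon$ was arbitrary, $\|x_n-p\|\le V_n\to0$. □

Condition (b) allows $\alpha_n\beta_n\to0$, for instance with $\delta_n=1/(n+3)$, $\beta_n=\sqrt{\delta_n}$, and $\alpha_n=1-\beta_n-\delta_n$. The following variant of [10, Ex. 4.3] shows that the limit zero in (b) cannot be replaced by any positive number.

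**Example 4.2.** Let $H=\mathbb R$, $T=0$, $u=1$, $r_n=0$, and $c>0$. Take

$$\alpha_n=\frac n{n+1},\qquad\beta_n=\frac1{(1+c)(n+1)},\qquad\delta_n=c\beta_n .$$

Then (a), (c), and (d) hold, and $\delta_n/(\alpha_n\beta_n)\to c$. The constant sequence $x_n=c/(1+c)$ satisfies (3), whereas $F(T)=\{0\}$. ◊

**Remark 4.3.** (a) The proof in [10] first establishes boundedness and then distinguishes two cases, following Maingé [13]. Each case ends with a lemma of Xu [20]. In the second case, this lemma is applied along indices $\tau(n)$, although inequality (19) of [10] links $\tau(n)$ to $\tau(n)+1$ rather than to $\tau(n+1)$. That step therefore needs further justification. The proof above needs no boundedness step and no case distinction, and it confirms the theorem as stated.

(b) Measuring the effect of the anchor by squared distances to $u$, as in $\sigma_n$, is familiar from CAT(0) spaces, see Saejung [18]. Examining only the indices at which descent fails is the idea behind [13] and the lemma of Saejung and Yotkaew [19]. Conditions that compare the anchor weight with the other parameters have also been used before, see, e.g., [9], and we claim no priority for condition (b) of Theorem 4.1. ◊

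## 5 Final Remarks

Both convergence theorems of [10] follow from Lemmas 2.1 and 2.2 once the future errors are added to the distance. The simplification concerns the generalized inexact schemes. For the exact iteration (1) we have $t_n=0$, and our proof reduces to the textbook one, so we claim no gain there. The point is that Theorem 3.1, in full generality, can be proved in the same three steps as that special case.
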